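# Rebalancing from Any State: Global Stability of Mobility-on-Demand Systems with Drivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a one-way car-sharing system in which hired drivers relocate empty vehicles and travel back by chauffeuring customers. Smith, Pavone, Schwager, Frazzoli, and Rus proved that a fixed-rate policy is locally stable in a fluid model of this system once the numbers of vehicles and drivers exceed two thresholds. We settle the global question. In every unbalanced network, and for every fleet size, the fixed-rate policy lets a large enough backlog grow linearly. In contrast, a feedback policy that agrees with it near equilibrium reaches equilibrium from every state, in a time that is optimal up to an additive constant. It needs only the same two thresholds and a strict cut condition, and all three conditions are necessary for any policy. The same conditions give the exact stability region with indivisible vehicles and drivers and Poisson demand, and this region is attained without knowledge of the arrival rates. Finally, the least mean number of waiting customers at load factor $\rho$ has order $1/(1-\rho)$.

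## I. Introduction

In this paper we ask when a mobility-on-demand (MOD) system staffed by human drivers can recover from an arbitrary disturbance. Customers take vehicles on one-way trips between stations, and drivers move empty vehicles to the stations that lack them. A driver can leave a station without removing an extra vehicle only by riding with a customer who accepts a taxi service. The operator must therefore balance two resources, neither of which it can move on its own.

Smith et al. [1] introduced a fluid model of this system. They computed fixed rebalancing rates from two minimum cost flow problems, whose values give thresholds $V^*$ and $R^*$ on the numbers of vehicles and drivers. Their main theorem states that above these thresholds the equilibria exist and are *locally* asymptotically stable. Its proof assumes that the nominal flows are already on the roads and that no station ever runs out of vehicles or drivers. They left stochastic demand, periodic demand, and policies without prior information as open problems.

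Our contribution is threefold. First, we show that the theorem of [1] cannot be made global for fixed rates in any unbalanced network (Theorem III.2). Second, we prove a global theorem for a feedback extension of that policy, with no extra vehicles or drivers (Theorem III.4). Its hypotheses are necessary for every policy, and its recovery time is optimal up to an additive constant. Third, we show that the same hypotheses characterize stability under Poisson demand, periodic or not, for any integer numbers of vehicles and drivers (Theorem IV.2). We also find the optimal order of the backlog in heavy load (Theorem IV.3).

The closest later work on systems with drivers is that of Zhang and Pavone [2]. They analyze a network in which unserved customers are lost, and they test a real-time policy for waiting customers by simulation. We borrow their view of the fleet as a taxi system running beside a self-drive system. More is known when every vehicle can relocate itself, as in the fluid model of [3]. For that case, Treleaven et al. [4] give a necessary and sufficient load condition, and stabilizing dispatch policies appear in [5]–[7]. Models with lost customers are treated in [8], [9]. Those works have a single resource, so neither the driver threshold nor the cut condition arises in them. We know of no earlier global or exact stochastic stability theorem for the system with drivers.

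Several of our tools are classical. Serving demand in batches, by joining the cycles of an optimal flow, is in the spirit of [4], and rounding a fluid solution into a schedule is in the spirit of [10]. We divide work among vehicles by a variant of McNaughton's rule [11]. The heavy-load analysis uses the parallel and perpendicular drift decomposition of [12].

Section II sets up the model, and Section III contains the fluid results. Section IV treats random demand. Section V works through an example, and Section VI concludes.

## II. Modeling the Mobility-on-Demand System

**Basic model:** There are $n\ge2$ stations, $V>0$ vehicles, and $R>0$ drivers. The remaining notation is that of [1] and is listed in Table I. We write $P=(p_{ij})$ and $\bar T=\max T_{ij}$. We assume $T_{ij}>0$ for $i\ne j$, and all flow matrices have zero diagonal.

*Table I: Notation*

| Symbol | Meaning |
|---|---|
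| $c_i,\ v_i,\ r_i$ | customers, vehicles, and drivers waiting at $i$ |
| $\lambda_i>0$ | customer arrival rate at $i$ |
| $\mu_i>\lambda_i$ | largest customer departure rate at $i$ |
| $p_{ij}$ | fraction of the customers at $i$ who go to $j$ ($p_{ii}=0$) |
| $f_{ij}\in(0,1]$ | fraction of those who accept a driver |
| $T_{ij}$ | travel time from $i$ to $j$ |
| $D_i$ | imbalance $\sum_j\lambda_jp_{ji}-\lambda_i$ |

For a matrix $m$, put $\operatorname{div}_i m=\sum_j(m_{ij}-m_{ji})$ and $T\cdot m=\sum_{i,j}T_{ij}m_{ij}$. The symbol $S$ always denotes a nonempty proper set of stations. The letter $C$ denotes constants that may change from line to line. They may depend on the system data, but not on time or on the initial state.

**Controls:** The operator chooses the departure rate $d_i$ of customers, the rate $a_{ij}$ of empty trips, and the rate $b_{ij}$ of taxi trips. These are locally bounded measurable functions of time with
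$$0\le d_i\le\mu_i,\qquad a_{ij}\ge0,\qquad 0\le b_{ij}\le f_{ij}p_{ij}d_i. \tag{1}$$
The dynamics are
$$\begin{aligned}
\dot c_i&=\lambda_i-d_i,\\
\dot v_i&=\sum_j\big[(p_{ji}d_j+a_{ji})(t-T_{ji})-(p_{ij}d_i+a_{ij})(t)\big],\\
\dot r_i&=\sum_j\big[(a_{ji}+b_{ji})(t-T_{ji})-(a_{ij}+b_{ij})(t)\big].
\end{aligned}\tag{2}$$
A control is *admissible* if it keeps $c,v,r\ge0$. A *state* consists of $(c,v,r)$ and the controls of the last $\bar T$ time units, with $V$ vehicles and $R$ drivers in total. It is *parked* if nothing is in transit.

**Fixed-rate policy:** A *feasible assignment* is a pair $(\alpha,\beta)$ with $\alpha\ge0$, $0\le\beta_{ij}\le f_{ij}\lambda_ip_{ij}$, and $\operatorname{div}\alpha=D=-\operatorname{div}\beta$. Let $H$ be the indicator of $(0,\infty)$. The policy of [1] is
$$d_i=H(v_i)\big(\lambda_i+(\mu_i-\lambda_i)H(c_i)\big),\quad (a_{ij},b_{ij})=k_i(\alpha_{ij},\beta_{ij}),\quad k_i=H(v_i)H(r_i). \tag{3}$$
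It is read in Filippov's sense: almost everywhere, $(d_i,k_i)$ lies in the convex hull of the values that (3) takes near the current state. In particular, $0\le k_i\le1$, and $d_i\ge\mu_ik_i$ when $c_i>0$. Put
$$V_\alpha=\sum_{i,j}T_{ij}(\lambda_ip_{ij}+\alpha_{ij}),\qquad R_{\alpha,\beta}=T\cdot(\alpha+\beta).$$
The equilibrium set $\mathcal E_{\alpha,\beta}$ consists of the states with $c=0$, all $v_i,r_i>0$, and past controls $(\lambda,\alpha,\beta)$. By [1, Theorems III.2 and III.5], it is nonempty and locally asymptotically stable under (3) when $V>V_\alpha$ and $R>R_{\alpha,\beta}$. A single assignment minimizes both $V_\alpha$ and $R_{\alpha,\beta}$, and we call the minima $V^*$ and $R^*$.

**Loads and plans:** Each pair with $p_{ij}>0$ has a *class* of customers who accept a driver. If $f_{ij}<1$, it also has a class who do not. A *load* $x$ is a vector indexed by classes. We write $x_{ij}$ for its total on the pair $(i,j)$ and $x^w_{ij}$ for the willing part. A vector $c\in\mathbb R^n$ defines the load $\langle c\rangle$ with totals $c_ip_{ij}$ and willing parts $f_{ij}c_ip_{ij}$. The demand is $\nu=\langle\lambda\rangle$, and all its entries are positive.

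For $x\ge0$ and $g,g'\in\mathbb R^n$, consider the linear program
$$\begin{aligned}
\text{minimize }\ &\theta\\
\text{subject to }\ &a\ge0,\quad 0\le b\le x^w,\quad \operatorname{div}(x+a)=g,\quad \operatorname{div}(a+b)=g',\\
&T\cdot(x+a)\le V\theta,\quad T\cdot(a+b)\le R\theta .
\end{aligned}\tag{4}$$
When $g=g'=0$, we call a feasible $(a,b)$ a *plan* for $x$ and denote the optimal value by $\Phi(x)$. As in [1], an optimal plan is then found from two separate minimum cost flow problems, one for $a$ and one for $b$. It can be chosen integral if $x$ is integral [13]. By the cut criterion for flows [13], a plan exists exactly on the cone
$$\mathcal C=\{x\ge0:\ h_S(x)\le0\text{ for all }S\},\qquad h_S(x)=\sum_{i\in S,\,j\notin S}(x_{ij}-x^w_{ij})-\sum_{i\notin S,\,j\in S}x_{ij}.$$

By linear programming duality, there are finitely many linear functions $y\cdot x+y'\cdot g+y''\cdot g'$ whose maximum equals the value of (4) whenever (4) is feasible. Let $Y$ be the set of their first coefficients $y$. Then
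$$\Phi(x)=\max_{y\in Y}y\cdot x\qquad(x\in\mathcal C).$$
If $\nu\in\mathcal C$, the *load factor* is $\rho=\Phi(\nu)=\max\{V^*/V,\ R^*/R\}$.

Our aim is to decide when the system can be stabilized from every state. The answer will be the condition
$$h_S(\nu)<0\ \text{ for all }S,\qquad V>V^*,\qquad R>R^*. \tag{$\star$}$$
The first part says that fewer customers leave $S$ refusing a driver than enter $S$ in total. It implies that $P$ is irreducible, and it is equivalent to irreducibility when all $f_{ij}=1$.

## III. Conservation, Reachability, and Global Stability of Fluid Model

We first derive bounds that hold for every policy and show that fixed rates fail globally. We then prove a reachability property and use it to obtain the global theorem.

### A. Conservation

Let $\hat v_i$ and $\hat r_i$ count the vehicles and drivers that are at station $i$ or traveling to it. They are nonnegative and sum to $V$ and $R$. By (2),
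$$\tfrac{d}{dt}\hat v=-\operatorname{div}(\langle d\rangle+a),\qquad \tfrac{d}{dt}\hat r=-\operatorname{div}(a+b). \tag{5}$$

**Proposition III.1 (Limits of every policy).**

1. Under any admissible control, the load $X$ of the customers who depart during an interval of length $\ell$ satisfies
$$h_S(X)\le C\ \text{ for all }S,\qquad y\cdot X\le\ell+C\ \text{ for all }y\in Y. \tag{6}$$
2. If $P$ is reducible, there is an initial state from which some station never serves a customer.

*Proof.* Let $A$ and $B$ count the empty trips and taxi trips begun in the interval. By (5), $g=\operatorname{div}(X+A)$ and $g'=\operatorname{div}(A+B)$ are the decrements of $\hat v$ and $\hat r$, so they are bounded. Since $0\le B\le X^w$,
$$h_S(X)\le\sum_{i\in S}\operatorname{div}_i(X-B)=\sum_{i\in S}(g_i-g'_i)\le V+R.$$
All these trips take place within a period of length $\ell+\bar T$. Hence $(A,B)$, with $\theta=\ell+\bar T$, is feasible in (4) for $(X,g,g')$. Thus $y\cdot X+y'\cdot g+y''\cdot g'\le\ell+\bar T$, which gives (6).

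For the second claim, take a set $S$ that no customer trip enters. Park all drivers in $S$ and all vehicles outside $S$. Nothing can leave a station of $S$ until a vehicle arrives there. No vehicle can be sent into $S$ until a driver arrives outside $S$. Travel times are positive, so neither event ever happens. ∎

### B. Instability of Fixed Rates

Since $\sum_iD_i=0$, every network that needs rebalancing has a station with $D_i<0$.

**Theorem III.2 (Fixed rates are never globally stable).** Let $V,R>0$ be arbitrary, let $(\alpha,\beta)$ be a feasible assignment, and let $D_i<0$. There is a constant $K_0$ such that every solution of (2)–(3) with $c_i(0)-\sum_jp_{ji}c_j(0)>K_0$ satisfies
$$\liminf_{t\to\infty}\frac{c_i(t)}t\ \ge\ \frac{|D_i|(\mu_i-\lambda_i)}{\mu_i-|D_i|}\ >0 .$$

*Proof.* Let $z_j(t)=\int_0^t(1-k_j)\ge0$ and $w=\alpha+\beta$, so that $\operatorname{div}w=0$. Define the matrix $Q$ by $(Qz)_j=\sum_l(w_{jl}z_j-w_{lj}z_l)$. By (5), $Qz(t)=\hat r(t)-\hat r(0)$, whose entries are bounded by $R$. Moreover,
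$$z^{\mathsf T}Qz=\tfrac12\sum_{j,l}w_{jl}(z_j-z_l)^2 .$$
If $w_{jl}>0$, the functional $z_j-z_l$ therefore vanishes on $\ker Q$ and is a linear combination of the entries of $Qz$. Hence $|z_j(t)-z_l(t)|\le C$ whenever $w_{jl}>0$.

Let $\Delta=c(t)-c(0)$, so that $\int_0^td=\lambda t-\Delta$. Integrating the first equation of (5) gives
$$\hat v_i(t)-\hat v_i(0)=\Delta_i-\sum_jp_{ji}\Delta_j+D_iz_i+\sum_j\alpha_{ji}(z_i-z_j).$$
The left side and the last sum are bounded. So $|\Delta_i-\sum_jp_{ji}\Delta_j+D_iz_i|\le K_0$ for a constant $K_0$. Under the hypothesis of the theorem, it follows that
$$c_i(t)\ \ge\ c_i(t)-\sum_jp_{ji}c_j(t)\ >\ |D_i|\,z_i(t)\ \ge0\qquad\text{for all }t .$$
The queue at $i$ is thus never empty, so $d_i\ge\mu_ik_i$ almost everywhere. Integration gives $\mu_i(t-z_i)\le c_i(0)+\lambda_it-c_i(t)$. Eliminating $z_i$, we obtain
$$(\mu_i-|D_i|)\,c_i(t)\ >\ |D_i|\big((\mu_i-\lambda_i)t-c_i(0)\big).$$
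Since $|D_i|\le\lambda_i<\mu_i$, the claim follows. ∎

The bound on the growth rate does not involve $V$ or $R$. A larger fleet can only raise the size of the backlog needed to trigger the failure.

### C. Reachability

**Proposition III.3 (Repositioning in bounded time).** Let $P$ be irreducible and $\eta>0$. There is a time $t_\eta>0$ with the following property. Let $v',r'\ge0$ have totals $V$ and $R$, with $\min_iv'_i\ge\eta$. From every state, some admissible control with $d\le\lambda$ leads at time $t_\eta$ to a parked state with $(v,r)=(v',r')$.

*Proof.* First wait $\bar T$, so that the state is parked. A *move* dispatches some of the parked vehicles and drivers at constant rates over a window of length $V/\min_i\lambda_i$, and then waits $\bar T$. A station releases at most $V$ customers in a move. Hence $d\le\lambda$, and customers are always available. It suffices to reach the target in a bounded number of moves, since we may then idle until $t_\eta$.

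*Spreading the vehicles.* Make $n-1$ moves, in each of which half of the vehicles at every station leave with self-driving customers. The row vector $v$ is multiplied by $((I+P)/2)^{n-1}$, whose entries are all positive. So now $\min_iv_i\ge\eta'$, for a constant $\eta'\in(0,\eta]$ that does not depend on the initial state.

*Moving drivers only.* Let $\pi>0$ be the stationary distribution of $P$, and suppose $\min_iv_i\ge\eta'$. A move that releases $\eta'\pi_i$ customers from each station $i$ leaves $v$ unchanged. Along any chosen arc with $p_{ij}>0$, it can carry any number of available drivers up to
$$\delta=\eta'\min_{p_{ij}>0}\pi_ip_{ij}f_{ij}>0 .$$
Any driver distribution can be turned into any other by at most $n$ transfers between pairs of stations, each along a path of fewer than $n$ arcs. This takes at most $n^2\lceil R/\delta\rceil$ moves.

*Moving vehicles.* While $v\ne v'$, choose $i$ and $j$ with $v_i>v'_i$ and $v_j<v'_j$. Gather all drivers at $i$ by the previous step. Let them take $\min\{R,\ v_i-v'_i,\ v'_j-v_j\}$ empty vehicles to $j$. This preserves $\min_lv_l\ge\eta'$. Each repetition either lowers the total excess by $R$ or brings one more station to its target, so there are at most $V/R+n$ repetitions. Finally, move the drivers to $r'$. ∎

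### D. Global Stability

Under $(\star)$, define for $c\ge0$
$$\tau(c)=\max\left\{\max_i\frac{c_i}{\mu_i-\lambda_i},\ \ \max_{y\in Y}\frac{y\cdot\langle c\rangle}{1-y\cdot\nu},\ \ \max_S\frac{h_S(\langle c\rangle)}{-h_S(\nu)}\right\}.$$
For $t>0$, the inequality $t\ge\tau(c)$ is equivalent to
$$d:=\lambda+c/t\le\mu,\qquad\langle d\rangle\in\mathcal C,\qquad\Phi(\langle d\rangle)\le1. \tag{7}$$
Thus $\tau(c)$ can be computed by one linear program.

**Theorem III.4 (Global stability and optimal recovery).**

1. The queues can be kept bounded from every initial state if and only if $P$ is irreducible, $\nu\in\mathcal C$, $V\ge V^*$, and $R\ge R^*$.
2. The queues can be driven to zero from every initial state if and only if $(\star)$ holds.
3. Assume $(\star)$, and let $(\alpha,\beta)$ be any feasible assignment with $V>V_\alpha$ and $R>R_{\alpha,\beta}$, for example an optimal one. There is a feedback policy that agrees with (3) on the initial conditions near $\mathcal E_{\alpha,\beta}$ considered in [1], and under which every trajectory reaches $\mathcal E_{\alpha,\beta}$ by time $\tau(c(0))+C$ and stays there. No admissible control empties the queues before time $\tau(c(0))-C$.

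*Proof.* **Necessity.** The load that departs during $[0,t]$ is
$$X=\nu t+\langle c(0)\rangle-\langle c(t)\rangle. \tag{8}$$
Suppose $c$ is bounded. Dividing (6) by $t$ and letting $t\to\infty$ gives $\nu\in\mathcal C$ and $\rho\le1$. Irreducibility follows from Proposition III.1(2). This proves necessity in part 1.

Now suppose that $c(t)\to0$ can be achieved from every state. Then the conditions of part 1 hold, and we must exclude equalities.

If $\rho=1$, choose $y$ with $y\cdot\nu=1$ and start from $c(0)=M\lambda$. Then (6) and (8) give $M\le C$, which is false for large $M$.

Suppose instead that $h_S(\nu)=0$ for some $S$. Some customers enter $S$, by irreducibility, so some $i\in S$ has $\sum_{j\notin S}(1-f_{ij})p_{ij}>0$. Start with $M$ customers at $i$ and none elsewhere. Then (6) and (8) give $M\sum_{j\notin S}(1-f_{ij})p_{ij}\le C$, again false for large $M$. This proves necessity in part 2.

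Finally, assume $(\star)$ and $c(t)=0$. Then
$$c_i(0)\le(\mu_i-\lambda_i)t,\qquad y\cdot\langle c(0)\rangle\le(1-y\cdot\nu)t+C,\qquad h_S(\langle c(0)\rangle)\le-h_S(\nu)\,t+C$$
for all $i$, $y$, and $S$. Hence $t\ge\tau(c(0))-C$.

**Running a plan.** From now on $P$ is irreducible. Call a control $(d,a,b)$ *balanced* if $(a,b)$ is a plan for $\langle d\rangle$. By (5), balanced controls keep $\hat v$ and $\hat r$ constant. So if they are applied from a parked state, $v_i$ equals its starting value minus the vehicles in transit to $i$, and likewise for $r_i$. For a constant control, the amounts in transit to $i$ are at most
$$U_i(d,a)=\sum_jT_{ji}(p_{ji}d_j+a_{ji}),\qquad W_i(a,b)=\sum_jT_{ji}(a_{ji}+b_{ji}).$$
Put $\eta=\min_i\sum_jT_{ji}p_{ji}\lambda_j>0$.

Suppose that $\lambda\le d\le\mu$, $\langle d\rangle\in\mathcal C$, and $\Phi(\langle d\rangle)\le1$. Let $(a,b)$ be an optimal plan for $\langle d\rangle$. Then $\sum_iU_i\le V$, $\sum_iW_i\le R$, and every $U_i\ge\eta$. By Proposition III.3, we can reach in time $t_\eta$ a parked state with $v\ge U$ and $r\ge W$. From there we can apply $(d,a,b)$ for as long as $c\ge0$. Taking $d=\lambda$ proves sufficiency in part 1.

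**Recovery.** Assume the hypotheses of part 3. The recovery procedure has three stages.

*Stage 1.* Skip this stage if $c(0)=0$. Otherwise put $\tau=\tau(c(0))>0$ and $d=\lambda+c(0)/\tau$. By (7), we can reposition as above and then run an optimal plan for $\langle d\rangle$ for time $\tau$. Repositioning adds between $0$ and $\lambda t_\eta$ to the queues, and the run lowers them linearly by $c(0)$. So the control is admissible, and it ends with $c\le\lambda t_\eta$.

*Stage 2.* Reposition to
$$v_i=U_i(\lambda,\alpha)+\frac{V-V_\alpha}{n},\qquad r_i=W_i(\alpha,\beta)+\frac{R-R_{\alpha,\beta}}{n}.$$
The backlog $c'$ now lies in the box $[0,2\lambda t_\eta]$.

*Stage 3.* Let $t_1>0$ be the maximum of $\tau(\cdot)$ on this box, and put $d'=\lambda+c'/t_1$. By (7), $d'\le\mu$ and $\langle d'\rangle$ has an optimal plan $(a',b')$ of value at most $1$. Put
$$\varepsilon=\frac1{2n}\min\left\{1-\frac{V_\alpha}V,\ 1-\frac{R_{\alpha,\beta}}R\right\}.$$
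Apply $(1-\varepsilon)(\lambda,\alpha,\beta)+\varepsilon(d',a',b')$ for time $t_1/\varepsilon$, and then apply $(\lambda,\alpha,\beta)$ for time $\bar T$. Both controls are balanced and satisfy (1). The first lowers the backlog linearly to exactly zero. At all times, at most $U_i(\lambda,\alpha)+\varepsilon V$ vehicles and $W_i(\alpha,\beta)+\varepsilon R$ drivers are in transit to $i$. Hence $v_i$ and $r_i$ stay positive, and the final state lies in $\mathcal E_{\alpha,\beta}$.

The three stages take at most $\tau(c(0))+2t_\eta+t_1/\varepsilon+\bar T=\tau(c(0))+C$.

**The feedback policy.** Let $\mathcal G$ be the set of states in which $c_i<v_i$ and $r_i>0$ for all $i$, and whose past controls satisfy $d\ge\lambda$, $a=\alpha$, and $b=\beta$. It contains $\mathcal E_{\alpha,\beta}$ and the local initial conditions of [1]. In $\mathcal G$, the policy applies (3). When it observes a state outside $\mathcal G$, it runs the recovery procedure from that state to completion.

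It remains to treat trajectories that start in $\mathcal G$, for which we use the argument of [1]. Under (3) we have, in $\mathcal G$,
$$\dot r_i=0,\qquad\dot v_i-\dot c_i=\sum_jp_{ji}\big(d_j(t-T_{ji})-\lambda_j\big)\ge0 .$$
So $\mathcal G$ is invariant. The queues are empty by time $\max_ic_i(0)/(\mu_i-\lambda_i)\le\tau(c(0))$, and the state is an equilibrium $\bar T$ later. This proves part 3, and with it sufficiency in part 2. ∎

## IV. Optimal Rebalancing under Random Demand

We now let $V$ and $R$ be positive integers and treat customers, vehicles, and drivers as indivisible. The three kinds of trip and their travel times are unchanged, and any customer may drive alone. The operator sees the class of each waiting customer and may serve customers in any order. Boarding is instantaneous, so $\mu$ plays no role.

The classes arrive as independent Poisson processes, whose deterministic intensity vector $\tilde\nu(t)$ satisfies
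$$\Big|\int_s^t(\tilde\nu(u)-\nu)\,du\Big|\le\sigma\qquad\text{for all }s\le t .$$
Here $\sigma$ is a constant and $|\cdot|$ is the Euclidean norm. This covers constant rates, and periodic rates with mean $\nu$.

Let $q(t)$ be the load of waiting customers, and let $N(s,t]$ be the load that arrives in $(s,t]$. The *mean backlog* of a causal policy is
$$J=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E[\mathbf 1\cdot q(s)]\,ds .$$
A policy is *stabilizing* if $J<\infty$ from every initial state.

The proof of Proposition III.1 applies to every sample path. We also use the following consequence of optional stopping. If $s\le s+\ell$ are stopping times and $\mathbb E\ell<\infty$, then $N(s,s+\ell]$ is within $\sigma$ of $\nu\ell+M$, where $M$ is the increment of the compensated process and
$$\mathbb E[M\mid\mathcal F_s]=0,\qquad\mathbb E[|M|^2\mid\mathcal F_s]\le C\big(1+\mathbb E[\ell\mid\mathcal F_s]\big). \tag{9}$$

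### A. Serving a Batch

Put $K=V(n^2+1)$ and $C_1=(2n^2+2)n\bar T$.

**Proposition IV.1 (Integral schedules).** Let $P$ be irreducible, and let $x\in\mathcal C$ be integral. From any parked state with $q\ge x+K\mathbf 1$, one can serve $x$, together with at most $K$ further customers of each class, and be parked again within time $\Phi(x)+C_1$.

*Proof.* Assume $x\neq0$, and take an integral optimal plan $(a,b)$. The trips with a driver, $a+b$, and the self-driven trips, $x-b$, are nonnegative integral circulations. Each is therefore a sum of at most $n^2$ simple directed cycles with integer multiplicities [13].

Lay all copies of these cycles end to end on the half-line, each occupying an interval as long as its travel time. Put the cycles of $a+b$ first, and keep equal cycles together. The total length is $T\cdot(x+a)\le V\Phi(x)$, and the cycles of $a+b$ have total length at most $R\Phi(x)$.

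Give vehicle $k$ the copies that start in $[(k-1)\Phi(x),\,k\Phi(x))$. At most $V$ vehicles are used, and each receives work of length at most $\Phi(x)+n\bar T$. Only vehicles with $k\le R$ receive cycles of $a+b$. Assign driver $k$ to such a vehicle $k$.

A vehicle without a driver can reach any station along a simple path of arcs with $p_{ij}>0$, using one reserve customer on each arc. If vehicle $k$ has been assigned a driver, it first travels in this way to that driver's station. It then runs its cycles of $a+b$ with the driver, and reaches each new cycle by an empty trip. Of all the traversals of $(i,j)$ in these cycles, $b_{ij}$ carry a willing customer and $a_{ij}$ are empty. Finally, the vehicle leaves its driver, if it has one, and runs its cycles of $x-b$. It reaches each new cycle with reserve customers.

Each vehicle makes at most $2n^2+1$ connections, each lasting at most $n\bar T$. At most $n^2+1$ of them use reserve customers, so at most $K$ reserve customers are needed on each arc. No vehicle ever waits, because all the customers are already present and each driver stays parked until collected. ∎

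### B. Stability Region

The *gated policy* works in rounds. Round $k$ starts at a time $t_k$ when the system is parked and
$$x_k:=q(t_k)-K\mathbf 1\in\mathcal C .$$
It serves $x_k$ by Proposition IV.1 and allots exactly $s_k=\Phi(x_k)+C_1$ time units to this. The next round starts at the first time $t\ge t_k+s_k$ at which $q(t)-K\mathbf 1\in\mathcal C$. The first round starts at the first such time from $\bar T$ on. The policy uses $T$, $V$, $R$, and the list of classes, but none of the arrival rates.

**Theorem IV.2 (Exact stability region).** A stabilizing policy exists if and only if $(\star)$ holds. In that case the gated policy is stabilizing.

*Proof.* **Necessity.** By Proposition III.1(2), we may assume that $P$ is irreducible. Let $(\varphi,\chi)$ be either $(h_S,0)$ or $(x\mapsto y\cdot x,\ 1)$ with $y\in Y$, and suppose that $\varphi\neq0$. The load that departs in $(s,s+\ell]$ is $q(s)+N(s,s+\ell]-q(s+\ell)$. So (6) gives
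$$\big(\varphi(N(s,s+\ell])-\chi\ell-C\big)^+\le|\varphi|\,\big(|q(s)|+|q(s+\ell)|\big).$$
The entries of $N(s,s+\ell]$ are independent Poisson variables, with means within $\sigma$ of the entries of $\nu\ell$. By the central limit theorem, there are $\delta,\ell_0>0$ such that
$$\mathbb E\big(\varphi(N(s,s+\ell])-\ell\varphi(\nu)\big)^+\ge\delta\sqrt\ell\qquad\text{for all }s\ge0,\ \ell\ge\ell_0 .$$
Taking expectations in the earlier inequality and averaging over $s$, we get
$$2|\varphi|\,J\ \ge\ \delta\sqrt\ell-(\chi-\varphi(\nu))^+\ell-C\qquad(\ell\ge\ell_0). \tag{10}$$
Suppose $(\star)$ fails. Then either $h_S(\nu)\ge0$ for some $S$, or $y\cdot\nu\ge1$ for some $y\in Y$. The corresponding form $\varphi$ is nonzero; for $h_S$ this follows from irreducibility. Letting $\ell\to\infty$ in (10) gives $J=\infty$.

**Sufficiency.** Write $\ell_k=t_{k+1}-t_k$, and let $\mathbb E_k$ denote expectation given the history at $t_k$. For $t_k+s_k\le t\le t_{k+1}$ we have
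$$q(t)-K\mathbf 1=N(t_k,t]+e,$$
where the entries of $e$ lie in $[-K,0]$.

Let $Z_k$ be the supremum of the $\ell\geq 0$ such that $N(t_k,t_k+\ell]+e\notin\mathcal C$ for some such $e$. By $(\star)$, $\nu$ is an interior point of $\mathcal C$. Poisson tail bounds, summed over unit intervals, then show that $Z_k$ has an exponential tail, uniformly in the history. The same argument shows that $t_0$ and $q(t_0)$ have finite moments.

We have $\ell_k\le s_k+Z_k$. Also, $x_{k+1}$ is within a constant of $\nu\ell_k+M_k$, with $M_k$ as in (9). Since $y\cdot\nu\le\rho$ for all $y\in Y$,
$$s_{k+1}\le\rho s_k+C(1+Z_k+|M_k|).$$
By (9) and Minkowski's inequality,
$$(\mathbb E_ks_{k+1}^2)^{1/2}\le\rho s_k+C\sqrt{1+s_k}.$$
As $\rho^2<\rho$, this implies $\mathbb E_ks_{k+1}^2\le\rho s_k^2+C$. Hence $\sup_k\mathbb Es_k^2<\infty$.

Since $\Phi(x)\ge T\cdot x/V$, we have $|q(t_k)|\le Cs_k$. So $\ell_k$, $|q(t_k)|$, and $|N(t_k,t_{k+1}]|$ are all bounded in $L^2$, uniformly in $k$. Moreover,
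$$\int_{t_k}^{t_{k+1}}|q(t)|\,dt\le\ell_k\big(|q(t_k)|+|N(t_k,t_{k+1}]|\big). \tag{11}$$
By the Cauchy–Schwarz inequality, the right side has uniformly bounded expectation. At most $t/C_1+1$ rounds start by time $t$, so $J<\infty$. ∎

### C. Heavy Load

Fix the network, $V$, $R$, and $\sigma$, and assume $h_S(\nu)<0$ for all $S$. Scale the mean arrival rates by a common factor, so that $\rho$ ranges over $[1/2,1)$. In this subsection, constants do not depend on $\rho$.

**Theorem IV.3 (Optimal order of the backlog).** There is a constant $C$ such that, for all $\rho$ close enough to $1$ and every initial state,
$$\frac1{C(1-\rho)}\ \le\ \inf_{\text{policies}}J\ \le\ \frac C{1-\rho}.$$

*Proof.* For the lower bound, apply (10) with a $y$ such that $y\cdot\nu=\rho$ and with $\sqrt\ell=\delta/(2(1-\rho))$. The right side of (10) becomes $\delta^2/(4(1-\rho))-C$.

For the upper bound, we use batches of nearly fixed composition. Each batch has a bounded correction that pushes $q$ toward the direction of $\nu$.

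**The policy.** Let $n'$ be the number of classes, and put $C_2=\sigma+(K+1)\sqrt{n'}$ and $G=C_2+1$. Let $L\ge1$ be a parameter, fixed below. A round may start when the system is parked and
$$q\ge L\nu+(K+G)\mathbf 1. \tag{12}$$
At its start $t_k$, write $q_k=q(t_k)=m_k\nu+u_k$ with $u_k\perp\nu$. Put $e_k=u_k/|u_k|$, or $e_k=0$ if $u_k=0$. The round serves
$$x_k=\lfloor L\nu+Ge_k\rfloor ,$$
rounded entrywise. We have $q_k\ge x_k+K\mathbf 1$. If $L$ exceeds a suitable constant, then $x_k\in\mathcal C$ and $\Phi(x_k)+C_1\le s:=\rho L+C_3$, for a constant $C_3>0$.

Allot exactly $s$ time units to the service, and start the next round as soon afterwards as (12) holds. The first round starts at the first time from $\bar T$ on at which (12) holds. New arrivals alone satisfy (12) after a time whose second moment is at most $CL^2$. Hence the round length satisfies $\ell_k\ge L/2$ and $\mathbb E_k\ell_k^2\le CL^2$. With $M_k$ as in (9),
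$$q_{k+1}=q_k+(\ell_k-L)\nu-Ge_k+M_k+\xi_k,\qquad|\xi_k|\le C_2. \tag{13}$$
Here $\xi_k$ collects the rounding, the reserve customers, and the variation of the intensities.

**The perpendicular part.** Project (13) onto $\nu^\perp$ and square. Using $G-C_2=1$ and (9), we get
$$\mathbb E_k|u_{k+1}|^2\le|u_k|^2-2|u_k|+CL. \tag{14}$$

**The parallel part.** Put $\Gamma=(K+G+1)/\min_\kappa\nu_\kappa$, where $\kappa$ ranges over the classes, and define
$$\psi_k=\big(m_k-L-\Gamma-\Gamma|u_k|\big)^+ .$$

Suppose first that $\ell_k>s$. Then (12) became true through an arrival, so some class $\kappa$ has $(q_{k+1})_\kappa\le L\nu_\kappa+K+G+1$. It follows that $m_{k+1}\le L+\Gamma+\Gamma|u_{k+1}|$, and so $\psi_{k+1}=0$.

Suppose next that $\ell_k=s$. Then $M_k$ equals the compensated increment $M'_k$ over the fixed window $(t_k,t_k+s]$. From (13),
$$\begin{aligned}
m_{k+1}&\le m_k-(1-\rho)L+\nu\cdot M_k'/|\nu|^2+C,\\
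|u_{k+1}|&\ge e_k\cdot u_{k+1}\ge|u_k|+e_k\cdot M'_k-C.
\end{aligned}$$

In both cases, therefore,
$$\psi_{k+1}\le\big(\psi_k-(1-\rho)L+C_4+\zeta_k\big)^+,\qquad\zeta_k=\big(\nu/|\nu|^2-\Gamma e_k\big)\cdot M'_k ,$$
where $C_4$ does not depend on $L$. By (9), $\mathbb E_k\zeta_k=0$ and $\mathbb E_k\zeta_k^2\le CL$. Now fix $L=(C_4+1)/(1-\rho)$, which is large enough for the construction when $\rho$ is close to $1$. Then $\psi_{k+1}^2\le(\psi_k-1+\zeta_k)^2$, so
$$\mathbb E_k\psi_{k+1}^2\le\psi_k^2-2\psi_k+CL. \tag{15}$$

**The mean backlog.** The initial load $q_0$ has a finite second moment, and $|q_k|\le C(L+|u_k|+\psi_k)$. Summing (14) and (15) over $k$ therefore gives
$$\limsup_{j\to\infty}\frac1j\sum_{k<j}\mathbb E|q_k|\le CL .$$
By (9) and (11), the integral of $|q|$ over round $k$ has expectation at most $CL(\mathbb E|q_k|+L)$. At most $2t/L+1$ rounds start by time $t$. Hence $J\le CL\le C/(1-\rho)$. ∎

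## V. Example

Take two stations with $\lambda=(2,1)$, $\mu=(4,4)$, unit travel times, $f_{21}=1$, and $f_{12}=f\ge1/2$. Then $V^*=4$ and $R^*=2$. The theorem of [1] gives local stability whenever $V>4$ and $R>2$.

By Theorem III.2, the fixed-rate policy lets a large backlog at station 1 grow at an asymptotic rate of at least $2/3$, whatever $V$ and $R$ are. If $f>1/2$, $V>4$, and $R>2$, the policy of Theorem III.4 clears a backlog of $M$ customers at station 1 in time
$$M\max\left\{\frac12,\ \frac2{V-4},\ \frac2{R-2},\ \frac{1-f}{2f-1}\right\}+O(1),$$
and no policy is faster by more than a constant. Under Poisson demand and $f>1/2$, five vehicles and three drivers suffice, while four vehicles never do and neither do two drivers.

If $f=1/2$, the cut inequality for $S=\{1\}$ is an equality. The equilibria are still locally stable. However, no policy clears a large backlog at station 1, and no policy is stabilizing under Poisson demand, for any $V$ and $R$. So the local theorem does not detect the cut condition in $(\star)$.

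## VI. Conclusions

We determined when an MOD system with rebalancing drivers can be stabilized from every state. Fixed rates never achieve this in an unbalanced network. Feedback achieves it exactly under $(\star)$, with a recovery time within a constant of the best possible. The same condition is exact for indivisible resources and Poisson demand, where the optimal mean backlog has order $1/(1-\rho)$.

Our policies are centralized, they may hold customers while vehicles are idle, and we have not optimized the constants. The policy of Theorem IV.3, unlike the gated policy, uses the mean arrival rates. It remains open whether decentralized policies can give the same guarantees, and how the results change with random travel times or with first-come first-served queues in the stochastic model.

## References

[1] S. L. Smith, M. Pavone, M. Schwager, E. Frazzoli, and D. Rus, "Rebalancing the rebalancers: Optimally routing vehicles and drivers in mobility-on-demand systems," *American Control Conference*, 2013. arXiv:1303.3522.

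[2] R. Zhang and M. Pavone, "A queueing network approach to the analysis and control of mobility-on-demand systems," *American Control Conference*, 2015. arXiv:1409.6775.

[3] M. Pavone, S. L. Smith, E. Frazzoli, and D. Rus, "Robotic load balancing for mobility-on-demand systems," *International Journal of Robotics Research*, vol. 31, 2012.

[4] K. Treleaven, M. Pavone, and E. Frazzoli, "Asymptotically optimal algorithms for pickup and delivery problems with application to large-scale transportation systems," arXiv:1202.1327, 2012.

[5] R. Zhang, F. Rossi, and M. Pavone, "Model predictive control of autonomous mobility-on-demand systems," arXiv:1509.03985, 2015.

[6] D. Kang and M. W. Levin, "Maximum-stability dispatch policy for shared autonomous vehicles," *Transportation Research Part B*, vol. 148, 2021.

[7] L. Li, T. Pantelidis, J. Y. J. Chow, and S. E. Jabari, "A real-time dispatching strategy for shared automated electric vehicles with performance guarantees," arXiv:2006.15615, 2020.

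[8] A. Braverman, J. G. Dai, X. Liu, and L. Ying, "Empty-car routing in ridesharing systems," *Operations Research*, vol. 67, 2019.

[9] A. N. Elmachtoub and J. Shi, "Tight guarantees for static policies in vehicle sharing networks," arXiv:2610.13089, 2026.

[10] D. Bertsimas and D. Gamarnik, "Asymptotically optimal algorithms for job shop scheduling and packet routing," *Journal of Algorithms*, vol. 33, 1999.

[11] R. McNaughton, "Scheduling with deadlines and loss functions," *Management Science*, vol. 6, 1959.

[12] A. Eryilmaz and R. Srikant, "Asymptotically tight steady-state queue length bounds implied by drift conditions," *Queueing Systems*, vol. 72, 2012.

[13] B. Korte and J. Vygen, *Combinatorial Optimization: Theory and Algorithms*, 4th ed., Springer, 2007, chapters 8 and 9.
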